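# On the Topology of Large-Margin Deep Neural Networks: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard explanation of the benefit of depth is that deep neural networks (DNN) produce decision regions with large Betti numbers. Margin bounds, however, reward only what a network achieves with a margin, relative to the size of its weights. We determine how much topology a network can produce under that requirement. Consider $\ell_1$-constrained networks of any depth and width, with $d$ inputs, $K$ classes, and rectifier, sigmoid or tanh activation. Let $R$ be the inverse normalized margin, and let $P$ be the product of the max-pooling sizes after the first layer. We prove that the largest total Betti number that persists at the margin is

$$\Big(\Theta\Big(\min\Big\{R,\ \sqrt{(1+K/d)\,P\,R}\Big\}\Big)\Big)^d,$$

where the implied constants are absolute. Without max-pooling, one hidden layer therefore matches every depth up to a universal constant factor in the margin, in every dimension. The upper bound combines Morse theory with a contact-set estimate for differences of convex functions. The lower bound uses a random code.

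## 1 Introduction

Deep neural networks often predict better than shallow ones, and theory has long tried to say why. Sun et al. (2016) proposed an account based on the margin bound. In their account, depth hurts because it enlarges the Rademacher Average (RA). It helps because it enlarges the Betti numbers of the decision regions, which should lower the empirical margin error. They proved an upper bound for each quantity. Their topological bound involves neither the weight constraint nor the margin, so the two effects could not be compared.

On the side of generalization, norm-based bounds are by now well developed (Bartlett 1998; Koltchinskii and Panchenko 2002; Golowich, Rakhlin and Shamir 2018). Their main parameter is the product of the layer norms divided by the margin. They do not describe which decision regions are available at a given value of this parameter.

On the side of representation, the number of oscillations and the Betti numbers can grow exponentially with depth (Bianchini and Scarselli 2014; Telgarsky 2016; Ergen and Grillo 2024). These results, like the recent weight-independent bounds of Gharesifard (2026), measure a network by its number of units. The Betti numbers they count include features on which the margin is arbitrarily small.

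Some known results do take the margin into account.

- An $R$-Lipschitz function on a cube has $O_d(R^d)$ topological features of unit height (Cohen-Steiner et al. 2010). To our knowledge, this is the best previous bound for networks of arbitrary depth and width in general dimension.
- Buhovsky et al. (2022) obtain the exponent $d/2$ for functions with second derivatives in $L^q$, $q>d/2$. Rectifier networks do not have this regularity.
- Closest to our work, Nakhleh and Nowak (2026) prove that norm-bounded rectifier networks of any depth have controlled second-order variation along lines through the origin. This limits oscillation in one variable, but it does not count the components and holes of a region in $\mathbb R^d$.

In this paper we count the topological features that persist at a given margin, and we find their maximal number. The answer is sharp simultaneously in the depth, the weight constraint, the margin, the pooling sizes, the number of classes and the input dimension. It shows that the two effects identified by Sun et al. are governed by the same product of norms and pooling sizes. Once that product is fixed, additional layers without max-pooling are worth at most a constant factor in the margin.

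Our proofs draw on several earlier ideas. The recursive splitting of a rectifier network into a difference of convex functions appears in Zhang, Naitzat and Lim (2018). We track its Lipschitz constants and extend it to sigmoidal activations. The exponent $d/2$ is familiar from the approximation of convex bodies (Dudley 1974; Arya et al. 2022). To control all Betti numbers with absolute constants, we use the Kac–Rice method (Azaïs and Wschebor 2009) and the Alexandrov–Bakelman–Pucci contact-set argument (Gilbarg and Trudinger 2001, Section 9.1). Our lower bound is modeled on low-density parity-check codes (Gallager 1962).

Section 2 defines the networks. Section 3 states and proves the square-root law and discusses what it says about depth. Section 4 concludes.

## 2 Preliminaries

The input space is $\mathcal X=[-M,M]^d$, and there are $K\ge2$ classes. A model $f=(f_1,\dots,f_K)$ assigns a score to each class. Its margin at $(x,i)$ is

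$$\rho(f;x,i)=f_i(x)-\max_{j\ne i}f_j(x).$$

Lipschitz constants and distances in $\mathbb R^d$ always refer to $\|\cdot\|_\infty$. Thus a smooth $a$-Lipschitz function has gradient of $\ell_1$ norm at most $a$.

A network of depth $L\ge2$ has $L-1$ hidden layers, each of arbitrary finite width. Layer $0$ consists of the input coordinates. A *pre-activation* in layer $l$ is a function $b+\sum_j w_ju_j$, where the $u_j$ are units of layer $l-1$, the bias $b$ is arbitrary, and $\sum_j|w_j|\le A_l$. A hidden unit in layer $l$ has the form

$$\varphi_l\big(\phi(z_1),\dots,\phi(z_{p_l})\big).$$

Here the $z_j$ are pre-activations, $\phi$ is the activation function, and $\varphi_l$ is either the maximum or the average. A layer without pooling has $p_l=1$. The scores are pre-activations in layer $L$.

We fix the pooling types and sizes, and write $\mathcal F_A^L$ for the class of networks with $A_1\cdots A_L\le A^L$. It contains the fully connected and convolutional networks of Sun et al. (2016), which have $A_l=A$ and no biases. For the rectifier, rescaling the layers shows that requiring $A_l=A$ is no restriction.

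We call $\phi$ *admissible* if $\phi(u)=\phi(0)+\int_0^u\psi$, where $0\le\psi\le L_\phi$ and every set $\{\psi>s\}$ is an interval, possibly empty or unbounded. The rectifier and tanh are admissible with $L_\phi=1$, and the standard sigmoid is admissible with $L_\phi=1/4$. Other examples are arctan, softplus and the leaky rectifier.

For a margin coefficient $\gamma>0$, put

$$\Lambda=A^LL_\phi^{L-1},\qquad R=\frac{M\Lambda}{\gamma},\qquad P=\prod_{\substack{2\le l\le L-1\\ \varphi_l=\max}}p_l .$$

Every score is $\Lambda$-Lipschitz, and $1/R$ is the normalized margin. We assume $R\ge1$ throughout.

Homology is singular homology over a fixed field, and $B(W)=\dim H_*(W)$ is the sum of the Betti numbers of $W$. For $U\subset V$, let $\operatorname{rk}(U,V)$ be the rank of the induced map $H_*(U)\to H_*(V)$. This is the total persistent Betti number (Edelsbrunner, Letscher and Zomorodian 2002). If the inclusion factors through a space $W$, then $\operatorname{rk}(U,V)\le B(W)$.

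## 3 The Role of Depth in Margin Betti Complexity

We first add the margin to the Betti numbers based complexity, and then state the main result.

**Definition 1.** Let $S_i^t=\{x\in\mathcal X:\rho(f;x,i)\ge t\}$. The *margin Betti complexity* of $f$, and of a class $\mathcal F$, is

$$N_\gamma(f)=\sum_{i=1}^K\operatorname{rk}(S_i^\gamma,S_i^0),\qquad N_\gamma(\mathcal F)=\sup_{f\in\mathcal F}N_\gamma(f).$$

At $\gamma=0$ this is $\sum_iB(S_i^0)$, the complexity of Sun et al. restricted to $\mathcal X$ and summed over all classes. For $\gamma>0$, a component of a decision region is counted if it contains a point of margin at least $\gamma$. A hole is counted if it is represented by a cycle made of such points.

**Theorem 1 (square-root law).** *Put*

$$\kappa=\min\Big\{R,\ \sqrt{(1+K/d)\,P\,R}\Big\}.$$

*There are absolute constants $c,C>0$ such that, for all values of the parameters:*

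*(a) For every admissible activation, $N_\gamma(\mathcal F_A^L)\le(C\kappa)^d$.*

*(b) For the rectifier, the sigmoid and tanh, $N_\gamma(\mathcal F_A^L)\ge(c\kappa)^d$. The connected components of a single class already attain this bound.*

In the proofs we rescale inputs and outputs so that $M=\gamma=1$. Then $\Lambda=R$.

### 3.1 Differences of Convex Functions

In this subsection we find a regularity property that activations preserve without loss. Let $\mathcal D(a)$ be the set of functions $g-h$, where $g,h:\mathbb R^d\to\mathbb R$ are convex and $a$-Lipschitz.

**Lemma 1.** *If $\phi$ is admissible, every score of a network in $\mathcal F_A^L$ belongs to $\mathcal D(P\Lambda)$.*

*Proof.* The set $\mathcal D(a)$ is convex, symmetric, and invariant under adding constants. Hence an affine combination of its elements, with weights of $\ell_1$ norm at most $A_l$, lies in $\mathcal D(A_la)$. Average pooling preserves $\mathcal D(a)$. The set is also closed under pointwise limits: normalize $h(0)=0$ and apply the Arzelà–Ascoli theorem.

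For a constant $b$ we have

$$\max(g-h,b)=\max(g,h+b)-h.$$

So $\mathcal D(a)$ is closed under taking the maximum with a constant, and by symmetry under taking the minimum. It is therefore closed under clipping to any nonempty closed interval.

Let $c_s$ be the clipping to the closure of $\{\psi>s\}$, with $c_s=0$ if that set is empty. By Fubini's theorem,

$$\phi(u)=\phi(0)+\int_0^{L_\phi}\big(c_s(u)-c_s(0)\big)\,ds .$$

For each $u$ the integrand is bounded and monotone in $s$, so the Riemann sums converge. It follows that $z\in\mathcal D(a)$ implies $\phi\circ z\in\mathcal D(L_\phi a)$.

Max-pooling of size $p$ maps $\mathcal D(a)$ into $\mathcal D(pa)$, because

$$\max_{j\le p}(g_j-h_j)=\max_{j\le p}\Big(g_j+\sum_{k\ne j}h_k\Big)-\sum_{k\le p}h_k .$$

In the first layer this factor $p$ is not needed. Since $\phi$ is nondecreasing, $\max_j\phi(z_j)=\phi(\max_jz_j)$, and a maximum of affine $A_1$-Lipschitz functions lies in $\mathcal D(A_1)$. Induction over the layers completes the proof. ∎

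Depth now enters only through the number $P\Lambda$. It remains to bound the topology of functions in $\mathcal D(a)$.

### 3.2 The Upper Bound

In this subsection we replace the margin by a nearby Morse function with few critical points.

*Proof of Theorem 1(a).* Put $a=PR$ and $T=(1+K/d)a$, so that $1\le R\le a\le T$. Each $f_k$ is $R$-Lipschitz. By Lemma 1, $f_k=g_k-h_k$ with $g_k,h_k$ convex and $a$-Lipschitz.

Let $r(x)$ be the largest score minus the second largest score. This function is $2R$-Lipschitz, and

$$r=2\max_kf_k-\max_{j<k}(f_j+f_k).$$

For $t>0$, the set $U^t=\{x\in\mathcal X:r(x)\ge t\}$ is the disjoint union of the compact sets $S_i^t$. Since $S_i^1\subset S_i^{1/2}\subset S_i^0$, we obtain

$$N_1(f)\le\operatorname{rk}(U^1,U^{1/2}).\tag{1}$$

**Step 1: the Lipschitz bound.** Divide each side of $\mathcal X$ into $\lceil8R\rceil$ equal parts. The closed grid cubes that meet $U^1$ form a cubical complex lying between $U^1$ and $U^{1/2}$. It has at most $(2\lceil8R\rceil+1)^d$ cells, so $N_1(f)\le(19R)^d$.

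The remaining steps prove $N_1(f)\le(C\sqrt T)^d$.

**Step 2: removing the boundary and smoothing.** If $U^1=\mathcal X$, the right side of (1) equals $1$ and we are done. Otherwise $r\le1+4R\le5a$ on $\mathcal X$. Let $\Pi:\mathbb R^d\to\mathcal X$ be coordinatewise clipping, and put

$$\beta(x)=7a\operatorname{dist}(x,\mathcal X),\qquad v=r-\beta .$$

Then $v(x)\le r(\Pi x)-5a\operatorname{dist}(x,\mathcal X)$. Consequently $\{v>0\}$ is contained in $\Omega=(-2,2)^d$, and $\Pi$ maps $\{v\ge1/2\}$ into $U^{1/2}$. Moreover, $U^1\subset\{v\ge1\}$, and $\Pi$ is the identity on $U^1$. By (1),

$$N_1(f)\le B(W)\quad\text{whenever}\quad\{v\ge1\}\subset W\subset\{v\ge1/2\}.\tag{2}$$

Convolve $g_k$, $h_k$, $f_k$ and $\beta$ with a smooth probability density of small support, and keep the same letters. This preserves convexity, the Lipschitz bounds and the identity $f_k=g_k-h_k$. The function $v$ is left unchanged. For $z\in\mathbb R^K$ define

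$$\Psi_1(z)=2\tau\log\sum_ke^{z_k/\tau},\qquad\Psi_2(z)=\tau\log\sum_{j<k}e^{(z_j+z_k)/\tau}.$$

Both functions are smooth and convex. The gradient of each has nonnegative entries with sum $2$. If $\tau>0$ and the support of the density are small enough, then

$$u=\Psi_1(f)-\Psi_2(f)-\beta$$

satisfies $|u-v|\le1/16$ on $\mathbb R^d$.

**Step 3: the integral of the Hessian determinant.** For $\eta\in\mathbb R^d$ put

$$H(x,\eta)=D^2u(x)-\frac{T}{16d}\operatorname{diag}(\eta),\qquad J(x)=\max_{\eta\in[-1,1]^d}|\det H(x,\eta)|.$$

We claim that

$$\int_\Omega J(x)\,dx\le\Big(\frac{28e^5T}{d}\Big)^d.\tag{3}$$

Let $\Psi=\Psi_1+\Psi_2$ and $\lambda(x)=(\nabla\Psi)(f(x))$. Then $\lambda_k\ge0$ and $\sum_k\lambda_k=4$. For $\mu\in[0,\infty)^K$ define

$$V_\mu=\Psi(f)+2\sum_k\mu_kh_k+\beta+\frac{T}{32d}\|x\|_2^2,\qquad E_\mu=\{x\in\Omega:\lambda_k(x)\le\mu_k\text{ for all }k\}.$$

We first show that $J\le\det D^2V_\mu$ on $E_\mu$. The matrices $Q_i=Df^{\top}(D^2\Psi_i)(f)\,Df$ are positive semidefinite, and the chain rule gives

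$$D^2u=Q_1-Q_2+\sum_k(\partial_k\Psi_1-\partial_k\Psi_2)(f)\,(D^2g_k-D^2h_k)-D^2\beta .$$

The $k$-th coefficient in the sum has absolute value at most $\lambda_k$. Hence

$$\pm D^2u\preceq Q_1+Q_2+\sum_k\lambda_k(D^2g_k+D^2h_k)+D^2\beta=D^2[\Psi(f)]+2\sum_k\lambda_kD^2h_k+D^2\beta .$$

On $E_\mu$, the matrix $D^2V_\mu$ is therefore positive definite, and $\pm H(x,\eta)\preceq D^2V_\mu(x)$ for all $\eta\in[-1,1]^d$. All eigenvalues of $(D^2V_\mu)^{-1/2}H(D^2V_\mu)^{-1/2}$ then lie in $[-1,1]$, which gives $J\le\det D^2V_\mu$.

Next we show that $\nabla V_\mu$ is injective on $E_\mu$. Fix $x\in E_\mu$. By convexity of $\Psi$, for every $y\in\mathbb R^d$,

$$V_\mu(y)\ge\Psi(f(x))+\lambda(x)\cdot\big(f(y)-f(x)\big)+2\sum_k\mu_kh_k(y)+\beta(y)+\frac{T}{32d}\|y\|_2^2 .$$

The two sides have the same value and gradient at $y=x$. The right side is strictly convex in $y$, because

$$\lambda_k(x)f_k+2\mu_kh_k=\lambda_k(x)g_k+\big(2\mu_k-\lambda_k(x)\big)h_k$$

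is convex. So $x$ is the unique global minimizer of $y\mapsto V_\mu(y)-\nabla V_\mu(x)\cdot y$, and injectivity follows.

On $\Omega$ we have

$$\|\nabla V_\mu\|_1\le4R+2a\|\mu\|_1+7a+T/8\le12T+2a\|\mu\|_1 .$$

The $\ell_1$ ball of radius $s$ has volume $(2s)^d/d!$. The change of variables $x\mapsto\nabla V_\mu(x)$ thus gives

$$\int_{E_\mu}J\le\frac{2^d}{d!}\big(12T+2a\|\mu\|_1\big)^d.\tag{4}$$

Now let the $\mu_k$ be independent exponential random variables with mean $1/d$. For every $x\in\Omega$,

$$\Pr[x\in E_\mu]=\prod_ke^{-d\lambda_k(x)}=e^{-4d}.$$

The sum $\|\mu\|_1$ has a Gamma distribution, so

$$\mathbf E\|\mu\|_1^d=d^{-d}K(K+1)\cdots(K+d-1)\le(1+K/d)^d .$$

By Minkowski's inequality, $\mathbf E(12T+2a\|\mu\|_1)^d\le(14T)^d$. Taking expectations in (4) and using $d!\ge(d/e)^d$ proves (3).

**Step 4: a random oscillating perturbation.** Put $\omega=\sqrt T$, $\mathbf e(s)=(\cos s,\sin s)$ and $\mathbf e^\perp(s)=(-\sin s,\cos s)$. Let $\xi_1,\dots,\xi_d$ be independent and uniform in the unit disk, and define

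$$u_\xi(x)=u(x)+\frac1{16d}\sum_{j=1}^d\xi_j\cdot\mathbf e(\omega x_j).$$

Then $|u_\xi-v|\le1/8$. Define $\Theta:\Omega\times\mathbb R^d\to(\mathbb R^2)^d$ by

$$\Theta_j(x,\eta)=\eta_j\,\mathbf e(\omega x_j)-\frac{16d}{\omega}\,\partial_ju(x)\,\mathbf e^\perp(\omega x_j).$$

A point $x\in\Omega$ is critical for $u_\xi$ exactly when $\xi=\Theta(x,\eta)$ for some $\eta$. In that case $\eta$ is unique, and $D^2u_\xi(x)=H(x,\eta)$.

In the orthonormal frame $\mathbf e(\omega x_j),\mathbf e^\perp(\omega x_j)$, the differential of $\Theta_j$ has the components

$$\mathrm d\eta_j+16d\,\partial_ju\ \mathrm dx_j\qquad\text{and}\qquad\omega\eta_j\,\mathrm dx_j-\frac{16d}{\omega}\,\mathrm d(\partial_ju).$$

The Jacobian matrix is thus block triangular in these frames, and

$$|\det D\Theta|=(16d/\omega)^d\,|\det H(x,\eta)| .$$

By Sard's theorem, for almost every $\xi$ all critical points of $u_\xi$ in $\Omega$ are nondegenerate. If $\Theta(x,\eta)$ lies in the product of the unit disks, then $\eta\in[-1,1]^d$. The area formula and (3) therefore give

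$$\mathbf E\,\#\{x\in\Omega:\nabla u_\xi(x)=0\}\le\Big(\frac2\pi\Big)^d\Big(\frac{16d}{\sqrt T}\Big)^d\int_\Omega J\le\big(448e^5\sqrt T\big)^d .$$

Fix $\xi$ for which the critical points in $\Omega$ are nondegenerate and their number obeys this bound. Choose a regular value $t\in(5/8,7/8)$ of $u_\xi$, and let $W=\{u_\xi\ge t\}$. This is a compact subset of $\Omega$, and it satisfies the inclusions in (2).

The weak Morse inequalities (Milnor 1963, Section 5) bound the total Betti number of a compact regular superlevel set by the number of critical points in it, provided these are nondegenerate. Hence $N_1(f)\le B(W)\le(448e^5\sqrt T)^d$. ∎

The square root comes from the choice of $\omega$. A perturbation of bounded height and frequency $\sqrt T$ adds no more curvature than the estimate already allows, yet it randomizes the gradient at scale $\sqrt T$.

### 3.3 The Lower Bound

In this subsection $\phi$ is the rectifier, the sigmoid or tanh. In these three cases, respectively, put

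$$\Phi(t)=\tfrac12\big(\phi(t+1)-\phi(t-1)\big),\qquad\Phi(t)=\phi(6t),\qquad\Phi(t)=\tfrac12\big(1+\phi(3t)\big).$$

Then $\Phi$ is the distribution function of a continuous random variable $Z$ with $\Pr[|Z|<1]\ge0.99$.

Take $w\in\mathbb R^d$ with $\|w\|_1\le1$, and at most $n$ disjoint compact intervals, called *teeth*. Split the teeth into $P$ groups of size at most $\lceil n/P\rceil$, and let $I_1,\dots,I_P$ be the unions of the groups. For $\delta>0$, we call

$$\chi(x)=\max_{j\le P}\chi^{(j)}(x),\qquad\chi^{(j)}(x)=\Pr[w\cdot x-\delta Z\in I_j],$$

an *$(n,\delta)$-comb*. It takes values in $[0,1]$. It is at least $0.99$ when the interval $(w\cdot x-\delta,\,w\cdot x+\delta)$ lies inside a tooth, and at most $0.01$ when that interval misses all teeth.

**Lemma 2.** *Suppose each of $K$ functions is a constant plus a linear combination of $(n,\delta)$-combs, with coefficients of $\ell_1$ norm at most $s$. If*

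$$12s\lceil n/P\rceil/\delta\le\Lambda,$$

*then these functions can be approximated uniformly, to any accuracy, by the scores of a network in $\mathcal F_A^L$.*

*Proof.* A tooth $[b,b']$ contributes $\Phi((w\cdot x-b)/\delta)-\Phi((w\cdot x-b')/\delta)$ to $\chi^{(j)}$. So $\chi^{(j)}$ is an affine combination of first-layer units with $A_1=6/\delta$, and its coefficients have $\ell_1$ norm at most $2\lceil n/P\rceil$. Pooling in the first layer, and average pooling in any layer, is made trivial by pooling identical copies. This proves the lemma for $L=2$, where $P=1$.

Let $L\ge3$. For all three activations, $(\phi(t)-\phi(0))/L_\phi=t+o(t)$ as $t\downarrow0$. Use $\varepsilon\chi^{(j)}$ as the pre-activations in layer $2$. In each later hidden layer, use pre-activations $(y-\phi(0))/L_\phi$, where $y$ is a single unit of the preceding layer.

The max-pooling operations form a tree with $P$ leaves. For each comb we thus obtain a unit $y$ in layer $L-1$ such that $(y-\phi(0))/(\varepsilon L_\phi)$ tends uniformly to $\chi$ as $\varepsilon\downarrow0$. The output layer forms the required combinations, with $A_L=s/(\varepsilon L_\phi)$. The factors of $\varepsilon$ cancel, and

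$$A_1\cdots A_LL_\phi^{L-1}=12L_\phi s\lceil n/P\rceil/\delta\le\Lambda .$$

This completes the proof. ∎

With two classes, averaging one comb per coordinate loses a factor $d$ in the margin, since a path can cross the coordinates one at a time. The next lemma avoids this loss. It provides linear forms, half of which must change substantially before a path can leave a set of small volume. Write $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$.

**Lemma 3.** *There are a bounded open set $D\subset\mathbb R^d$, with $0\in D$ and $\operatorname{vol}D\le1280^d$, and vectors $\nu_1,\dots,\nu_{100d}$ with $\|\nu_l\|_1\le2$, such that the following holds. For every $y\in\partial D$, at least half of the indices $l$ satisfy $\|\nu_l\cdot y\|_{\mathbb T}\ge1/40$.*

*Proof.* Let

$$D=\Big\{y:\prod_{i=1}^d\max(1,|y_i|)<8^d\Big\}.$$

If $z\in\mathbb Z^d$ is obtained by rounding a point of $\overline D$, then $\prod_i\max(1,|z_i|)\le16^d$. The number of such $z$ is at most

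$$16^{2d}\Big(\sum_{j\in\mathbb Z}\max(1,|j|)^{-2}\Big)^d\le1280^d .$$

So $1280^d$ unit cubes cover $\overline D$, which gives the volume bound. Subdividing these cubes shows that $\partial D$ contains a $(1/80)$-net of itself with at most $102400^d$ points.

Let $e_1,\dots,e_d$ be the standard basis, and consider the random vector

$$\nu=\sum_{j\ge0}2^{-j}t_je_{i_j}.$$

Here the $t_j$ are uniform in $[0,1]$, the $i_j$ are uniform in $\{1,\dots,d\}$, and all are independent. Clearly $\|\nu\|_1\le2$.

Fix $y\in\partial D$, and call $j$ a *hit* if $|y_{i_j}|\ge2^j$. These events are independent, and their probabilities sum to at least

$$\frac1d\sum_i\log_2\max(1,|y_i|)=3 .$$

The probability that there is no hit is therefore at most $e^{-3}$. If there is a hit, let $j$ be the first one, and condition on everything except $t_j$. Then $\nu\cdot y$ is uniform on an interval of length at least $1$, so it lies within $1/20$ of an integer with probability at most $1/5$. Altogether,

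$$\Pr\big[\|\nu\cdot y\|_{\mathbb T}\le1/20\big]\le e^{-3}+1/5<1/4 .$$

Take $100d$ independent copies of $\nu$. By Hoeffding's inequality, this event occurs for at least half of them with probability at most $e^{-100d/8}$. Since $102400<e^{12.5}$, some choice of the copies works for all points of the net. Moving from a net point to a point within distance $1/80$ changes each $\nu_l\cdot y$ by at most $1/40$. ∎

*Proof of Theorem 1(b).* Let $c_0>0$ be a sufficiently small absolute constant. If $c_0\kappa<1$, a constant network of margin $1$ has $N_1(f)=1$, which suffices. Otherwise put $k=\lfloor c_0\kappa\rfloor\ge c_0\kappa/2$. In both cases below, we use Lemma 2 to approximate the stated scores within $0.1$.

**Case 1: $K>d$.** Let $q=\lfloor(K-1)/d\rfloor\ge1$, so that $1+K/d\le3q$. Take $\delta=1/(4k)$ and the teeth

$$[(j-\tfrac14)/k,\ (j+\tfrac14)/k],\qquad j\in\mathbb Z,\ |j|\le k .$$

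For each coordinate, divide these teeth as evenly as possible among $q$ combs in that coordinate. Give class $1$ the constant score $2$. Give $dq$ other classes the scores $4\chi$, one for each comb $\chi$. Give all remaining classes the score $0$.

Lemma 2 applies if $192k(1+3k/(qP))\le R$. This holds for small $c_0$, because $k\le c_0R$ and $k^2\le3c_0^2qPR$.

On each hyperplane $x_i=j/k$, some score is at least $3.96$ before approximation. Thus $S_1^0$ avoids all these hyperplanes. They divide $\mathcal X$ into $(2k)^d$ boxes. At the center of each box, all scores except the first are at most $0.04$ before approximation, so the center lies in $S_1^1$. Hence $N_1(f)\ge(2k)^d$.

**Case 2: $K\le d$.** Take $D$ and the $\nu_l$ from Lemma 3. For $\theta\in[0,1]^{100d}$ put

$$s_l(x)=k\,\nu_l\cdot x-\theta_l,\qquad G=\{x\in\mathcal X:\|s_l(x)\|_{\mathbb T}\le1/160\text{ for all }l\}.$$

For uniform $\theta$, each point of $\mathcal X$ belongs to $G$ with probability $80^{-100d}$. Fix $\theta$ with $\operatorname{vol}G\ge80^{-100d}$.

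On $\mathcal X$ we have $|s_l|\le2k+1$. Let $\chi_l$ be the comb with $w=\nu_l/2$ and $\delta=1/(320k)$ whose teeth are given by $|s_l-j|\le2/160$, for integers $|j|\le2k+1$. On $\mathcal X$ it satisfies

$$\chi_l\ge0.99\ \text{ if }\|s_l\|_{\mathbb T}\le\tfrac1{160},\qquad\chi_l\le0.01\ \text{ if }\|s_l\|_{\mathbb T}\ge\tfrac3{160}.$$

Let $F$ be the average of the $\chi_l$. Give class $1$ the score $8F-6$, and give all other classes the score $0$. Lemma 2 applies if $30720k(1+7k/P)\le R$. This holds for small $c_0$, because $k\le c_0R$ and $k^2\le2c_0^2PR$.

On $G$ we have $8F-6\ge1.92$, so $G\subset S_1^1$. Now let $x\in G$ and $x'\in\mathcal X\cap(x+k^{-1}\partial D)$. By Lemma 3, at least half of the indices satisfy

$$\|s_l(x')\|_{\mathbb T}\ge\tfrac1{40}-\tfrac1{160}=\tfrac3{160}.$$

Hence $F(x')\le0.505$ and $8F(x')-6\le-1.96$, so $x'\notin S_1^0$.

The component of $x$ in $S_1^0$ is therefore contained in $x+k^{-1}D$, whose volume is at most $(1280/k)^d$. The components that meet $G$ cover $G$, and each of them meets $S_1^1$. Their number is at least

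$$80^{-100d}\,(k/1280)^d\ge(c\kappa)^d$$

for an absolute constant $c>0$. ∎

### 3.4 Discussions

We can now compare the two effects of depth. The first consequence concerns fully connected networks and networks with average pooling.

**Corollary 1.** *There is an absolute constant $c'>0$ with the following property. Let $f\in\mathcal F_A^L$ have an admissible activation and no max-pooling after the first layer. Then some rectifier network $f'$ with one hidden layer, and with the same $d$, $K$ and $\Lambda$, satisfies $N_{c'\gamma}(f')\ge N_\gamma(f)$.*

*Proof.* Both networks have $P=1$. Multiplying $R$ by $t\ge1$ multiplies $\kappa$ by at least $\sqrt t$. Apply both parts of Theorem 1 with $c'=(c/C)^2$. ∎

The known exponential growth of Betti numbers with depth must therefore be paid for in norm or in margin. The sawtooth of Telgarsky (2016) illustrates this. On $[-1,1]$, the recursion $u_0=x$, $u_j=|u_{j-1}|-2^{-j}$ gives $2^j$ monotone pieces, with $\Lambda=2^j$ and margin $2^{-j}$. So $R=4^j$, and the number of pieces is exactly $\sqrt R$. One hidden layer attains the same order at the same $R$, although it needs more units.

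The second consequence bounds the norm needed for a given task.

**Corollary 2.** *Let $X_1,\dots,X_K\subset\mathcal X$ be disjoint, and put*

$$B^*=\sum_{i=1}^K\operatorname{rk}\Big(X_i,\ \mathcal X\setminus\bigcup_{j\ne i}X_j\Big).$$

*Suppose that a network with an admissible activation has $\rho(f;x,i)\ge\gamma$ for all $i$ and all $x\in X_i$. Then, whatever its depth and width,*

$$PR\ \ge\ \frac{(B^*)^{2/d}}{C^2\,(1+K/d)} .$$

*Proof.* We have $X_i\subset S_i^\gamma\subset S_i^0\subset\mathcal X\setminus\bigcup_{j\ne i}X_j$. Hence $B^*\le N_\gamma(f)$, and Theorem 1(a) applies. ∎

The product $PR$ is also what enters the capacity term of Sun et al. (2016). For bias-free networks, they state an RA bound of order $M(pL_\phi A)^L\sqrt{\ln d/m}$ on $m$ samples, and the margin bound divides it by $\gamma$. When every hidden layer has max-pooling of size $p\ge1$,

$$\frac{M(pL_\phi A)^L}{\gamma}=p^2L_\phi\cdot PR .$$

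So increasing the depth while holding their capacity term fixed leaves the bound $\big(C^2(1+K/d)PR\big)^{d/2}$ unchanged. At a positive margin, the growth of the Betti numbers and the growth of this capacity term come from the same quantity.

Max-pooling is the one way in which depth adds topology at a fixed $R$. Each max-pooling layer of size $p$ after the first layer multiplies $\kappa^d$ by $p^{d/2}$, until the Lipschitz limit $R^d$ is reached. For rectifier networks with $A>1$ and max-pooling of size $p$ in every hidden layer, Theorem 1 gives the exact growth rate

$$\lim_{L\to\infty}N_\gamma(\mathcal F_A^L)^{1/(dL)}=\min\{A,\sqrt{pA}\}.$$

The number of classes plays a smaller role. As long as $K\le d$, it changes $\kappa$ by at most a factor $\sqrt2$.

These results do not say that depth is useless under a norm constraint. Particular functions can need far smaller norm at depth three than at depth two (Parkinson et al. 2024). Corollary 1 shows that, without max-pooling, the maximal number of components and holes cannot explain an advantage of more than a constant factor in the normalized margin.

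## 4 Conclusion and Future Work

We have determined the margin Betti complexity of $\ell_1$-constrained networks, up to an absolute constant factor in the margin. It follows a square-root law in which depth appears only through the product of the layer norms and the sizes of the max-pooling regions.

Several questions remain. Our lower bound uses biases and does not impose weight sharing, and for the sigmoid and tanh it uses the freedom to distribute the norm among the layers. The upper bound holds without these freedoms, but it need not remain sharp. We have not treated spectral norm constraints. Finally, our bounds diverge as $\gamma\to0$, so they do not determine the Betti numbers of sigmoidal networks with a fixed number of units and no margin requirement.

## References

Arya, R.; Arya, S.; da Fonseca, G. D.; and Mount, D. M. 2022. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms* 18(4).

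Azaïs, J.-M., and Wschebor, M. 2009. *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bartlett, P. L. 1998. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory* 44(2).

Bianchini, M., and Scarselli, F. 2014. On the complexity of neural network classifiers: a comparison between shallow and deep architectures. *IEEE Transactions on Neural Networks and Learning Systems* 25(8).

Buhovsky, L.; Payette, J.; Polterovich, I.; Polterovich, L.; Shelukhin, E.; and Stojisavljević, V. 2022. Coarse nodal count and topological persistence. arXiv:2206.06347.

Cohen-Steiner, D.; Edelsbrunner, H.; Harer, J.; and Mileyko, Y. 2010. Lipschitz functions have $L_p$-stable persistence. *Foundations of Computational Mathematics* 10(2).

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10(3).

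Edelsbrunner, H.; Letscher, D.; and Zomorodian, A. 2002. Topological persistence and simplification. *Discrete & Computational Geometry* 28(4).

Ergen, E., and Grillo, M. 2024. Topological expressivity of ReLU neural networks. In *COLT*.

Gallager, R. G. 1962. Low-density parity-check codes. *IRE Transactions on Information Theory* 8(1).

Gharesifard, B. 2026. On the topology of neural network superlevel sets. arXiv:2603.02973.

Gilbarg, D., and Trudinger, N. S. 2001. *Elliptic Partial Differential Equations of Second Order*. Springer.

Golowich, N.; Rakhlin, A.; and Shamir, O. 2018. Size-independent sample complexity of neural networks. In *COLT*.

Koltchinskii, V., and Panchenko, D. 2002. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics* 30(1).

Milnor, J. 1963. *Morse Theory*. Princeton University Press.

Nakhleh, J., and Nowak, R. D. 2026. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

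Parkinson, S.; Ongie, G.; Willett, R.; Shamir, O.; and Srebro, N. 2024. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

Sun, S.; Chen, W.; Wang, L.; Liu, X.; and Liu, T.-Y. 2016. On the depth of deep neural networks: a theoretical view. In *AAAI*. arXiv:1506.05232.

Telgarsky, M. 2016. Benefits of depth in neural networks. In *COLT*.

Zhang, L.; Naitzat, G.; and Lim, L.-H. 2018. Tropical geometry of deep neural networks. In *ICML*.
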